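# When Is the Bisection-Based CVaR Approximation of a Chance Constraint Exact?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A simple heuristic for a chance-constrained problem solves its CVaR approximation at a relaxed risk level found by bisection. We ask for which distributions tuning this level gives a global optimum for every objective and every deterministic feasible set. We consider two linear models with finite means and atomless losses. For one constraint with $n\ge2$ random coefficients and a variable threshold, tuning is exact at every risk level in $(0,1/2)$ if and only if all centered linear forms have the same law up to scale. With finite variance, this means that the distribution is elliptical. For $n\ge3$ independent coefficients with finite fourth moments and smooth tails, tuning is exact at all small levels if and only if the coefficients are normal. For a joint constraint with at least five independent right-hand sides, identically distributed up to shifts, tuning is exact at some level if and only if their upper tail is exactly Gumbel. Under strict feasibility and continuity of the quantile, exactness also decides whether the scenario-based bisection method is consistent on all instances.

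**Key words:** chance-constrained optimization; conditional value-at-risk; bisection; elliptical distribution; Gumbel distribution

## 1. Introduction

We study the chance-constrained problem

$$\min\ f(x)\quad\text{s.t.}\quad \mathbb P\{L(x)\le 0\}\ge 1-\alpha,\quad x\in X, \tag{P}$$

where $f$ is continuous, $X$ is compact and convex, and $\alpha\in(0,1/2)$. The loss $L(x)=\max_j\{-g_j(x,\xi)\}$ is the largest violation among the random constraints $g_j(x,\xi)\ge0$. For an integrable random variable $Y$, put

$$\mathrm{VaR}_u(Y)=\min\{t:\mathbb P(Y>t)\le u\},\qquad \mathrm{CVaR}_\beta(Y)=\frac1\beta\int_0^\beta \mathrm{VaR}_u(Y)\,du,$$

where $0<u<1$ and $0<\beta\le1$. We call $u\mapsto\mathrm{VaR}_u(Y)$ the quantile function. For $\beta<1$,

$$\mathrm{CVaR}_\beta(Y)=\min_t\left\{t+\beta^{-1}\mathbb E(Y-t)_+\right\}, \tag{1}$$

and $t=\mathrm{VaR}_\beta(Y)$ is a minimizer (Rockafellar and Uryasev 2002). Write $V_u(x)$ and $C_\beta(x)$ for the VaR and CVaR of $L(x)$. The chance constraint is $V_\alpha(x)\le0$, and its CVaR approximation at level $\beta$ is

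$$\min\ f(x)\quad\text{s.t.}\quad C_\beta(x)\le0,\quad x\in X. \tag{P$_\beta$}$$

The choice $\beta=\alpha$ is safe but conservative (Nemirovski and Shapiro 2006). As a benchmark for their augmented Lagrangian method, Bai et al. (2021, Section 4.1) use the following remedy, which they attribute to a referee. Larsen et al. (2002) had earlier adjusted the CVaR level in order to optimize VaR.

**Algorithm 1 (Bisection on the CVaR level).**

*Step 0.* Fix a tolerance $\epsilon>0$. Set $\beta_l=\alpha$ and $\beta_u=1$, and store a solution of $(\mathrm P_\alpha)$.

*Step 1.* Solve $(\mathrm P_\beta)$ for $\beta=(\beta_l+\beta_u)/2$. If the solution is feasible for (P), store it and set $\beta_l=\beta$. Otherwise set $\beta_u=\beta$.

*Step 2.* If $\beta_u-\beta_l\le\epsilon$, return the last stored point. Otherwise go to Step 1.

Algorithm 1 is suboptimal in their experiments. We ask which distributions make it a global method. We use two models, which correspond to their portfolio and supply chain problems.

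**(T) Random coefficients.** Here $x=(w,t)$ lies in $D=(\Re^n\setminus\{0\})\times\Re$ with $n\ge2$, and $L(x)=\xi^Tw-t$. Let $\mathbf e=(0,1)$.

**(R) Random right-hand sides.** Here $x$ lies in $D=\Re^m$ with $m\ge2$, and $L(x)=\max_j(\xi_j-x_j)$. Let $\mathbf e$ be the all-one vector.

In both models $L(x+t\mathbf e)=L(x)-t$. The following assumptions hold throughout.

(A1) $\mathbb E\|\xi\|<\infty$.

(A2) In (T), every hyperplane has probability zero. In (R), every $\xi_j$ has a continuous distribution function.

An *instance* is a pair $(f,X)$ as above such that $X\subset D$ and $(\mathrm P_\alpha)$ is feasible. Let $v^*$ be the optimal value of (P), and let

$$v^{\rm tune}=\inf\{f(x): x\text{ is feasible for (P) and solves }(\mathrm P_\beta)\text{ for some }\beta\in[\alpha,1]\}.$$

No rule for choosing the level can do better than $v^{\rm tune}$. We say that *tuning is exact at $\alpha$* if $v^{\rm tune}=v^*$ for every instance. The level is allowed to depend on the instance.

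Several sufficient conditions for exactness are known. For elliptical laws, VaR and CVaR of a linear form are both its mean plus a multiple of one norm (see Embrechts et al. 2002), so tuning is exact in (T). Jiang and Xie (2022, 2023) give sufficient conditions for the related methods ALSO-X and ALSO-X#, which bisect on the objective value. Other work enlarges the CVaR family by scaling scenarios (Chen and Jiang 2026) or studies CVaR as $\alpha\to0$ (Blanchet et al. 2024). To our knowledge, necessary and sufficient conditions on the distribution have not been given.

We prove the following results.

- Exactness forces one level $\beta$ to work for all instances (Theorem 1).
- In (T), exactness at all levels characterizes the laws whose centered linear forms agree up to scale (Theorem 2). For at least three independent coefficients with fourth moments and smooth tails, exactness at all small levels characterizes the normal law (Theorem 3).
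- In (R), suppose there are at least five independent blocks and each block law occurs at least twice up to translation. Then exactness at some level characterizes max-stable upper tails of Gumbel type with a common scale (Theorem 4).
- Under mild regularity, Algorithm 1 with sampled scenarios is consistent when tuning is exact. Otherwise it has a persistent gap on some two-dimensional instance (Theorem 5).

The closest work on the necessity side concerns a single random variable. Li and Wang (2023) call the ratio $\beta/\alpha$ at which $\mathrm{CVaR}_\beta=\mathrm{VaR}_\alpha$ the probability equivalent level, or PELVE. Assa et al. (2022) turn its calibration into an advanced differential equation. They show that the PELVE curve does not determine a law up to location and scale. Our Lemma 2 shows that, for continuous and strictly monotone quantile functions, the curves of $Y$ and $-Y$ together do determine it.

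Section 2 derives the common level. Sections 3 and 4 treat models (T) and (R). Section 5 considers sampled scenarios, and Section 6 concludes.

## 2. Reduction to a Common Risk Level

This section replaces exactness, a statement about optimization problems, by an identity between risk measures.

**Theorem 1.** In either model, the following are equivalent for a given $\alpha$.

(a) Tuning is exact at $\alpha$.

(b) $v^{\rm tune}=v^*$ for every instance in which $f$ is linear and $X$ is a parallelogram.

(c) There is a $\beta\in(\alpha,1]$ such that $V_\alpha(x)=C_\beta(x)$ for all $x\in D$.

We call this $\beta$ the *common level*. Its uniqueness follows from the next lemma.

**Lemma 1.** Let $K\subset D$ be compact. Then $C_\beta(x)$ is continuous on $(0,1]\times K$ and strictly decreasing in $\beta$, and $V_\alpha$ is lower semicontinuous and bounded on $K$. Moreover, there is a $\delta>0$ such that

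$$C_\beta(x)-C_{\beta'}(x)\ge\delta(\beta'-\beta)\qquad(x\in K,\ \alpha\le\beta\le\beta'\le1). \tag{2}$$

*Proof.* Joint continuity follows from continuity in $\beta$ and the bound

$$|\mathrm{CVaR}_\beta(Y)-\mathrm{CVaR}_\beta(Y')|\le\beta^{-1}\mathbb E|Y-Y'|. \tag{3}$$

The set $\{x:V_\alpha(x)\le t\}=\{x:\mathbb P(L(x)>t)\le\alpha\}$ is closed by Fatou's lemma. Thus $V_\alpha$ is lower semicontinuous. It is bounded on $K$ because also $V_\alpha\le C_\alpha$.

By (A2), $V_u(x)$ is strictly decreasing in $u$. Hence $\Theta(u)=\int_0^u(V_r(x)-V_u(x))\,dr$ is positive and nondecreasing. Differentiating the definition of CVaR gives

$$C_\beta(x)-C_{\beta'}(x)=\int_\beta^{\beta'}u^{-2}\Theta(u)\,du.$$

This is at least $\Theta(\alpha)(\beta'-\beta)$ when $\beta\ge\alpha$. The same formula gives $C_{\alpha/2}(x)-C_\alpha(x)\le\Theta(\alpha)/\alpha$. We may therefore take $\delta=\alpha\min_K(C_{\alpha/2}-C_\alpha)>0$. □

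*Proof of Theorem 1.* Clearly (c) implies (a), and (a) implies (b). Assume (b). Let $x(s)$, $0\le s\le1$, be a nondegenerate segment in $D$ that is not parallel to $\mathbf e$. Abbreviate $V(s)=V_\alpha(x(s))$ and $C_\beta(s)=C_\beta(x(s))$. Choose $M$ larger than all $|V(s)|$ and all $|C_\beta(s)|$ with $\beta\ge\alpha$. For $\lambda\in\Re$, consider the instance

$$X=\{x(s)+t\mathbf e:0\le s\le1,\ |t|\le M\},\qquad f(x(s)+t\mathbf e)=t-\lambda s. \tag{4}$$

Up to an additive constant, $f$ is linear.

We have $v^*=\min_s\{V(s)-\lambda s\}$. The solutions of $(\mathrm P_\beta)$ are the points with $t=C_\beta(s)$ where $s$ minimizes $C_\beta(s)-\lambda s$. Such a point is feasible for (P) exactly when $V(s)\le C_\beta(s)$. By Lemma 1, the pairs $(\beta,s)$ with these two properties form a compact set. Hence $v^{\rm tune}$ is attained at some $(\beta_\lambda,s_\lambda)$, and

$$v^*\le V(s_\lambda)-\lambda s_\lambda\le C_{\beta_\lambda}(s_\lambda)-\lambda s_\lambda=v^*.$$

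Thus $s_\lambda$ minimizes both $V(s)-\lambda s$ and $C_{\beta_\lambda}(s)-\lambda s$, and the two minima agree.

For any $\lambda$ and $\nu$, it follows that

$$C_{\beta_\lambda}(s_\nu)\ge V(s_\lambda)+\lambda(s_\nu-s_\lambda)\ge C_{\beta_\nu}(s_\nu)-(\nu-\lambda)(s_\nu-s_\lambda).$$

Interchange $\lambda$ and $\nu$ if necessary so that $\beta_\nu\le\beta_\lambda$. Then (2) gives

$$\delta|\beta_\lambda-\beta_\nu|\le(\nu-\lambda)(s_\nu-s_\lambda).$$

Apply this inequality to $k$ equal subintervals between $\lambda$ and $\nu$. The right-hand sides telescope, so $\delta|\beta_\lambda-\beta_\nu|\le|\nu-\lambda|/k$ for every $k$. Hence $\beta_\lambda$ is a constant $\beta$, and

$$\min_s\{V(s)-\lambda s\}=\min_s\{C_\beta(s)-\lambda s\}\qquad\text{for all }\lambda.$$

Both $V$ and $C_\beta$ are bounded and lower semicontinuous. Letting $\lambda\to-\infty$ therefore gives $V(0)=C_\beta(0)$. Adding $\lambda$ to both sides and letting $\lambda\to+\infty$ gives $V(1)=C_\beta(1)$.

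By strict monotonicity, either endpoint determines $\beta$. Any two points of $D$ are joined by a chain of two such segments, so one $\beta$ works throughout $D$. Finally, $\beta>\alpha$ because $C_\alpha>V_\alpha$. □

## 3. A Chance Constraint with Random Coefficients

We now consider model (T). We first allow arbitrary dependence and use all risk levels. We then assume independence and use only small levels.

### 3.1. Exactness at all risk levels

**Theorem 2.** In model (T), tuning is exact at every $\alpha\in(0,1/2)$ if and only if there are a norm $\|\cdot\|_*$ and a symmetric random variable $Z$ such that

$$w^T(\xi-\mathbb E\xi)\overset{d}{=}\|w\|_*Z\qquad\text{for all }w\in\Re^n. \tag{5}$$

If $\mathbb E\|\xi\|^2<\infty$, this holds if and only if $\xi$ is elliptically distributed.

The centered laws in (5) are the $n$-dimensional versions of Eaton (1981), also called pseudo-isotropic. Independent, identically distributed symmetric stable components with index in $(1,2)$ give a non-elliptical example. The theorem assumes neither symmetry nor a density.

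Call an integrable $Y$ *regular* if its quantile function is continuous and strictly decreasing. For such $Y$ and $0<\beta<1$, let $\pi_Y(\beta)$ be the unique $u$ with $\mathrm{VaR}_u(Y)=\mathrm{CVaR}_\beta(Y)$.

**Lemma 2.** Let $Y$ and $\tilde Y$ be regular, with $\pi_Y=\pi_{\tilde Y}$ and $\pi_{-Y}=\pi_{-\tilde Y}$. Then $\tilde Y\overset d=\sigma Y+\nu$ for some $\sigma>0$ and $\nu\in\Re$.

*Proof.* We may assume $\mathbb EY=0$. Let $q$ and $\tilde q$ be the quantile functions. Realize $Y=q(U)$ and $\tilde Y=\tilde q(U)$ with $U$ uniform on $(0,1)$. Then $\tilde Y=\phi(Y)$, where $\phi=\tilde q\circ q^{-1}$ is continuous and strictly increasing on the range $J=(l,r)$ of $q$. Here $-\infty\le l<0<r\le\infty$.

The means of $Y$ given $U<\beta$ and given $U>1-\beta$ are $q(\pi_Y(\beta))$ and $q(1-\pi_{-Y}(\beta))$. The corresponding formulas hold for $\tilde Y$. Hence, for all $a\in J$,

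$$\mathbb E[\phi(Y)\mid Y>a]=\phi(\mathbb E[Y\mid Y>a]),\qquad \mathbb E[\phi(Y)\mid Y<a]=\phi(\mathbb E[Y\mid Y<a]). \tag{6}$$

We show that every continuous solution of (6) is affine.

*Step 1: each tangent slope is a secant slope.* The function $b(a)=\mathbb E[Y\mid Y>a]$ is an increasing homeomorphism from $J$ onto $(0,r)$. For $a<a'$, split the event $\{Y>a\}$ at $a'$. By (6),

$$\frac{\phi(b(a'))-\phi(b(a))}{b(a')-b(a)}=\frac{\phi(b(a'))-\mathbb E[\phi(Y)\mid a<Y\le a']}{b(a')-\mathbb E[Y\mid a<Y\le a']}.$$

Letting the two points merge shows that $\phi$ is continuously differentiable on $(0,r)$, with

$$\phi'(y)=\frac{\phi(y)-\phi(A(y))}{y-A(y)}. \tag{7}$$

Here $A=b^{-1}$ is increasing, $A(y)<y$, and $A(0+)=l$. This is a form of the differential equation of Assa et al. (2022). The second identity in (6) gives (7) on $(l,0)$ as well. There $A$ is increasing, $A(y)>y$, and $A(0-)=r$.

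*Step 2: $\phi'$ attains its supremum on $J\setminus\{0\}$.* Fix $a\in(0,r)$, and let $M_a$ be the maximum of $\phi'$ on $[a,b(a)]$. Suppose that $\phi'$ takes a value $M'>M_a$ on $[a,r)$, and let $y$ be the first point where it does. Then $y>b(a)$, so $A(y)>a$ and $\phi'<M'$ on $[A(y),y)$. This contradicts (7).

Thus $\phi'$ attains its supremum on $[a,r)$. Applying the argument to $-\phi$ shows that $\phi'$ is bounded there. Both conclusions also hold on $(l,a]$ for $a\in(l,0)$.

Next, there is a $y_0\in(l,0)$ such that

$$\limsup_{y\downarrow0}\phi'(y)\le\phi'(y_0). \tag{8}$$

If $l$ is finite, then $\phi$ is Lipschitz near $l$ and extends continuously to $l$. By (7), $\phi'(0+)$ is the secant slope over $[l,0]$, and the mean value theorem gives (8). If $l=-\infty$, let $y_0$ maximize $\phi'$ on $(-\infty,-1]$. For small $y>0$, equation (7) yields

$$\phi'(y)\le\frac{\phi(y)-\phi(-1)+\phi'(y_0)(-1-A(y))}{y-A(y)}.$$

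The right-hand side tends to $\phi'(y_0)$, which proves (8). The analogous bound holds as $y\uparrow0$.

A maximizing sequence for $\phi'$ either stays away from $0$ or has a subsequence that tends to $0$ from one side. In both cases the supremum is attained, say at $y^*$.

*Step 3: the slope is constant.* Replace $\phi(y)$ by $\phi(y)-\phi'(y^*)y$, which preserves (6) and (7). Now $\phi$ is nonincreasing and $\phi'(y^*)=0$. By (7), whenever $y\ne0$ and $\phi'(y)=0$, the function $\phi$ is constant between $y$ and $A(y)$.

By symmetry, assume $y^*>0$. Let $y_1=\inf\{y\in J:\phi(y)=\phi(y^*)\}$, so $y_1<y^*$. If $y_1>0$, then $\phi'(y_1)=0$ and $\phi$ is constant on $[A(y_1),y_1]$, contrary to the definition of $y_1$. Hence $\phi'=0$ on $(0,y^*]$. Since $A(0+)=l$, the function is constant on $(l,y^*]$. Since $A(0-)=r$, it is then constant on $J$. □

*Proof of Theorem 2.* Condition (c) of Theorem 1 is unchanged by translating $\xi$, so assume $\mathbb E\xi=0$.

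Suppose (5) holds. Then $\mathrm{CVaR}_\alpha(Z)>\mathrm{VaR}_\alpha(Z)\ge0=\mathrm{CVaR}_1(Z)$. Hence $\mathrm{CVaR}_\beta(Z)=\mathrm{VaR}_\alpha(Z)$ for some $\beta\in(\alpha,1]$, and this is a common level.

Conversely, let $q_w$ and $c_w$ be the quantile and CVaR functions of $\xi^Tw$. Theorem 1 gives

$$q_w(\alpha)=c_w(\beta(\alpha))\qquad(0<\alpha<1/2,\ w\ne0). \tag{9}$$

Both functions are strictly decreasing, and $c_w(1)=0$. Therefore $\beta(\cdot)$ is strictly increasing with values in $(0,1)$, and $q_w>0$ on $(0,1/2)$. The identity

$$q_w(1-u)=-q_{-w}(u-) \tag{10}$$

shows that $q_w<0$ on $(1/2,1)$.

We claim that $\beta(\cdot)$ maps onto $(0,1)$. Otherwise, by monotonicity, its range misses an interval $(\beta_1,\beta_2)$ with $0<\beta_1<\beta_2<1$. By (9) and the sign of $q_w$ on $(1/2,1)$,

$$\mathbb P\{c_w(\beta_2)<\xi^Tw<c_w(\beta_1)\}=0\qquad\text{for all }w\ne0. \tag{11}$$

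Fix $\beta_0\in(\beta_1,\beta_2)$ and $w_0\ne0$. Choose $z$ in the support of $\xi$ with $z^Tw_0>c_{w_0}(\beta_0)>0$. The continuous function $w\mapsto z^Tw-c_w(\beta_0)$ is positive at $w_0$ and negative at $-w_0$. Since $n\ge2$, it vanishes at some $w\ne0$. For this $w$, the open slab in (11) contains the support point $z$, a contradiction.

Thus $\beta(\cdot)$ is a homeomorphism from $(0,1/2)$ onto $(0,1)$. By (9) and (10), each $q_w$ is continuous on $(0,1)$, with $q_w(1/2)=0$. So every $\xi^Tw$ is regular, and $\pi_{\xi^Tw}$ is the inverse of $\beta(\cdot)$, whatever $w$ is.

By Lemma 2, these centered variables agree in law up to scale. This is (5) with the norm $\|w\|_*=\mathbb E|\xi^Tw|$. Comparing $w$ with $-w$ shows that $Z$ is symmetric.

If $\xi$ has covariance matrix $\Sigma$, then (5) gives $\|w\|_*^2\,\mathbb EZ^2=w^T\Sigma w$. The characteristic function of $\xi$ then depends only on $w^T\Sigma w$, which is the definition of an elliptical law. Conversely, that property gives (5). □

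### 3.2. Exactness at small risk levels

Small levels alone do not imply (5). Start from a standard normal vector and redistribute its mass inside the unit ball with an asymmetric density. The upper tails of all linear forms are unchanged, so tuning remains exact for small $\alpha$. The next assumption excludes such examples.

(A3) The components of $\xi$ are independent and have finite fourth moments. Each of the variables $\pm\xi_j$ has a positive $C^\infty$ density on some interval $(a_0,r)$, where $r\le\infty$ is its essential supremum.

**Theorem 3.** In model (T), assume (A3) and $n\ge3$. Tuning is exact at all sufficiently small $\alpha$ if and only if every $\xi_j$ is normal.

The stable example shows that some moment assumption beyond (A1) is needed. The proof adds small amounts of the other components to one component. The resulting expansion is a higher-order version of the VaR sensitivity formulas of Gouriéroux et al. (2000).

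Let $Y$ be integrable with a positive $C^\infty$ density $p$ on an open interval $I$. Put $S(y)=\mathbb P(Y>y)$ and $\Pi(y)=\mathbb E(Y-y)_+$, so that $\Pi'=-S$ and $\Pi''=p$ on $I$. Fix $k\ge2$ and $a<b$ in $I$, and let $\beta=S(a)$ and $\alpha=S(b)$. For $\mu=(\mu_2,\dots,\mu_k)$, define

$$\Pi_\mu=\Pi+\sum_{j=2}^k\frac{(-1)^j\mu_j}{j!}\Pi^{(j)},\qquad S_\mu=-\Pi_\mu'.$$

For small $\mu$, the implicit function theorem gives smooth solutions $a_\mu$ near $a$ and $b_\mu$ near $b$ of $S_\mu(a_\mu)=\beta$ and $S_\mu(b_\mu)=\alpha$. Set

$$c_\mu=a_\mu+\beta^{-1}\Pi_\mu(a_\mu),\qquad \Delta(\mu)=b_\mu-c_\mu.$$

**Lemma 3.** Let $W$ be independent of $Y$, with $\mathbb EW=0$ and $\mathbb E|W|^k<\infty$. As $\varepsilon\downarrow0$,

$$\mathrm{VaR}_\alpha(Y+\varepsilon W)-\mathrm{CVaR}_\beta(Y+\varepsilon W)=\Delta(\varepsilon^2\mathbb EW^2,\dots,\varepsilon^k\mathbb EW^k)+o(\varepsilon^k).$$

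Moreover,

$$\frac{\partial\Delta}{\partial\mu_k}(0)=\frac{(-1)^k}{k!}\left[\frac{S^{(k)}(b)}{p(b)}-\frac{\Pi^{(k)}(a)}{S(a)}\right]. \tag{12}$$

*Proof.* The function $S$ is bounded and $\Pi$ is Lipschitz on $\Re$. Hence, for $y$ in a compact subset of $I$, their Taylor remainders of order $k$ at increment $t$ are at most $|t|^k\omega(t)$. Here $\omega$ is bounded and tends to $0$ as $t\to0$.

Put $\mu_j=\varepsilon^j\mathbb EW^j$. Dominated convergence gives, uniformly on such compact sets,

$$\mathbb P(Y+\varepsilon W>y)=S_\mu(y)+o(\varepsilon^k),\qquad \mathbb E(Y+\varepsilon W-y)_+=\Pi_\mu(y)+o(\varepsilon^k).$$

For small $\mu$, the derivative $S_\mu'$ is negative and bounded away from zero near $a$ and $b$. The quantiles of $Y+\varepsilon W$ at $\beta$ and $\alpha$ are therefore $a_\mu+o(\varepsilon^k)$ and $b_\mu+o(\varepsilon^k)$. The expansion now follows from (1).

Implicit differentiation gives (12). The variation of $a_\mu$ does not contribute to the derivative of $c_\mu$, because $1-S_\mu(a_\mu)/\beta=0$. □

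*Proof of Theorem 3.* Sufficiency follows from Theorem 2. For necessity, note that condition (c) of Theorem 1 is preserved when components are translated or rescaled.

*Step 1: two identities in each tail.* Let $Y$ be one of the variables $\pm\xi_j$, and use the notation above on $I=(a_0,r)$. Put

$$\psi=-p'/p,\qquad h=p/S,\qquad b=b(a)=\mathbb E[Y\mid Y>a].$$

Then $\mathrm{VaR}_\alpha(Y)=b=\mathrm{CVaR}_\beta(Y)$. For $a$ close to $r$, tuning is exact at $\alpha=S(b)$, so $\beta=S(a)$ must be the common level. The left-hand side in Lemma 3 therefore vanishes whenever $W$ is a centered linear combination of the other components.

Take $k=4$. Let $d_2,d_3,d_4,d_{22}$ be the Taylor coefficients of $\mu_2,\mu_3,\mu_4,\mu_2^2$ in $\Delta$. Since $\Delta(0)=0$,

$$d_2\mathbb EW^2\,\varepsilon^2+d_3\mathbb EW^3\,\varepsilon^3+\left[d_4\mathbb EW^4+d_{22}(\mathbb EW^2)^2\right]\varepsilon^4=o(\varepsilon^4).$$

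Thus $d_2=0$ and the bracket vanishes. Take $W=sW_1+tW_2$, where $W_1$ and $W_2$ are two other components, centered. The coefficient of $s^2t^2$ in the bracket gives $3d_4+d_{22}=0$. Consequently $\Delta=O(\tau^3)$ along the curve $\mu=(2\tau,0,12\tau^2)$.

On this curve, $S_\mu=S+\tau S''+\tau^2S^{(4)}/2$, and

$$S'=-p,\quad S''=\psi p,\quad S'''=(\psi'-\psi^2)p,\quad S^{(4)}=(\psi''-3\psi\psi'+\psi^3)p.$$

Let dots denote derivatives in $\tau$ at $0$. Differentiating the equations for $a_\mu$ and $b_\mu$ gives

$$\dot a_\mu=\psi(a),\qquad \dot b_\mu=\psi(b),\qquad \ddot b_\mu=\psi''(b)-\psi(b)\psi'(b).$$

Also $dc_\mu/d\tau=[p(a_\mu)+\tau p''(a_\mu)]/\beta$. Hence $\dot c_\mu=h(a)$ and $\ddot c_\mu=-h(a)\psi'(a)$. Equating the derivatives of $b_\mu$ and $c_\mu$, we obtain, for all $a$ close to $r$,

$$\psi(b)=h(a),\qquad \psi''(b)=h(a)[\psi'(b)-\psi'(a)]. \tag{13}$$

*Step 2: each tail is normal or exponential.* Direct differentiation gives $b'(a)=h(a)(b-a)$ and $h'=h(h-\psi)$. Differentiating the first identity in (13) therefore yields

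$$\psi'(b)(b-a)=\psi(b)-\psi(a).$$

A second differentiation gives $\psi''(b)\,b'(a)(b-a)=\psi'(b)-\psi'(a)$. Together with the second identity in (13), this implies

$$\psi''(b(a))\,[1-b'(a)^2]=0.$$

Suppose that $\psi''(b(a))\ne0$ on an interval. Then $b'=1$ there, so $b-a$ and $h(a)=1/(b-a)$ are constant. By (13), $\psi(b(a))$ is constant, a contradiction. Hence $\psi(y)=\kappa y+\nu$ near $r$.

If $r$ were finite, (13) would make $h$ bounded near $r$. This is impossible, since $h=(-\log S)'$ and $S(r-)=0$. Thus $r=\infty$, and $p(y)$ is proportional to $\exp(-\kappa y^2/2-\nu y)$ for large $y$. Either $\kappa>0$, or $\kappa=0$ and $\nu>0$. This holds for both tails of every component, so all moments are finite.

*Step 3: some upper tail is normal.* Otherwise, rescale $\xi_1$ and $\xi_2$ so that both densities are proportional to $\exp(-y)$ on some half-line $(T,\infty)$. For $\xi_1$ we have $b(a)=a+1$. The common level therefore satisfies $\log(\beta/\alpha)=1$ for small $\alpha$.

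Let $Y=\xi_1+\xi_2$. Split the convolution according to whether $\xi_1\le T$, $\xi_2\le T$, or both exceed $T$. This gives $\mathbb P(Y>y)=(c_1y+c_2)\exp(-y)$ for large $y$, with $c_1>0$. Thus $\Lambda(y)=-\log\mathbb P(Y>y)$ is strictly convex for large $y$.

Given $Y>a$, the variable $\Lambda(Y)-\Lambda(a)$ is standard exponential. Jensen's inequality gives $\Lambda(\mathbb E[Y\mid Y>a])-\Lambda(a)<1$. This says that $\log(\beta/\alpha)<1$ for the common level, a contradiction.

*Step 4: one normal tail makes the other components normal.* By Step 3, after an affine change some component $Y$ has a density proportional to $\exp(-y^2/2)$ for large $y$. Let $W$ be another component, centered, and suppose that it is not normal. Let $W'$ be centered normal with the same variance. A normal law is determined by its moments, so there is a least $k\ge3$ with $\mathbb EW^k\ne\mathbb E(W')^k$.

The function $\Delta$ is unchanged when $\Pi$ is multiplied by a constant. For large $a$, it therefore coincides with the function built from a standard normal variable and the same points $a$ and $b$. Adding an independent copy of $\varepsilon W'$ only rescales that variable. By Lemma 3, $\Delta$ is $o(\varepsilon^k)$ at the moments of $\varepsilon W'$. By exactness, it is also $o(\varepsilon^k)$ at the moments of $\varepsilon W$.

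These two arguments of $\Delta$ differ only in the last coordinate, by a nonzero multiple of $\varepsilon^k$. Hence (12) vanishes.

Define the Hermite polynomial $Q$ by $p^{(k-2)}=(-1)^kQp$ in the tail. It is monic of degree $k-2\ge1$. We have $\Pi^{(k)}=(-1)^kQp$ and $S^{(k)}(y)=(-1)^k[yQ(y)-Q'(y)]p(y)$. Since $h(a)=b$, the vanishing of (12) means

$$b\,[Q(b)-Q(a)]=Q'(b).$$

For large $a$, $Q$ is convex on $[a,\infty)$ and $Q'(b)>0$. The left-hand side is then at most $b(b-a)Q'(b)$. However,

$$1-b(b-a)=\operatorname{Var}(Y\mid Y>a)>0,$$

a contradiction.

All components other than $Y$ are therefore normal. Repeating this step with one of them in place of $Y$ shows that $Y$ is normal too. □

## 4. Joint Chance Constraints with Random Right-Hand Sides

In model (R), a single risk level suffices for a characterization. We allow arbitrary dependence within groups of demands.

(A4) The vector $\xi$ consists of at least five independent blocks $\xi_{(i)}$. Each block has the same law as some other block, up to translation.

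Let $H_i(y)=-\log\mathbb P\{\xi_{(i)}\le y\}$, and let $\mathbf e$ denote the all-one vector of any dimension.

**Theorem 4.** In model (R), assume (A4). The following are equivalent.

(a) Tuning is exact at some $\alpha\in(0,1/2)$.

(b) Tuning is exact at all sufficiently small $\alpha$.

(c) There are $\sigma>0$ and $h_0>0$ such that, for every block $i$,

$$H_i(y+t\mathbf e)=\exp(-t/\sigma)H_i(y)\qquad\text{whenever }t\ge0\text{ and }H_i(y)\le h_0. \tag{14}$$

For scalar blocks, (c) says that $\mathbb P(\xi_j\le t)=\exp(-\exp(-(t-\nu_j)/\sigma))$ for some constants $\nu_j$ and all large $t$. Thus, for five or more independent copies of a normal, lognormal, exponential or uniform demand, tuning fails at every risk level on some instance.

For vector blocks, (14) is a tail version of the homogeneity in McFadden's (1978) generalized extreme value models. The implication from (c) to (b) uses their familiar stability under maxima. The converse rests on the following lemma.

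**Lemma 4.** Let $A$, $B$ and $G$ be continuous distribution functions. Suppose that the distributions $A^2G$, $ABG$ and $B^2G$ have finite means and the same $\mathrm{CVaR}_\beta$. Then $A(t)=B(t)$ whenever $A(t)B(t)G(t)>1-\beta$.

*Proof.* First let $\beta<1$. Let $\tau$ be the $\mathrm{VaR}_\beta$ of $ABG$, and put $\Psi(F)=\tau+\beta^{-1}\int_\tau^\infty(1-F)\,dt$. By (1), $\Psi(ABG)$ equals the common CVaR, while $\Psi(A^2G)$ and $\Psi(B^2G)$ are at least as large. Hence

$$0\le\Psi(A^2G)+\Psi(B^2G)-2\Psi(ABG)=-\frac1\beta\int_\tau^\infty(A-B)^2G\,dt.$$

By continuity, $(A-B)^2G=0$ on $[\tau,\infty)$, which proves the claim. If $\beta=1$, equality of the three means gives $\int_\Re(A-B)^2G\,dt=0$ directly. □

*Proof of Theorem 4.* Assume (c), and let $H(x)=\sum_iH_i(x_{(i)})$. For each $x$, choose $\tau(x)$ with $H(x+\tau(x)\mathbf e)=h_0$. By (14),

$$\mathbb P\{L(x)\le\tau(x)+t\}=\exp(-h_0\exp(-t/\sigma))\qquad(t\ge0).$$

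Hence, for $u<1-\exp(-h_0)$,

$$V_u(x)=\tau(x)+\sigma\log h_0+\sigma\Gamma(u),\qquad \Gamma(u)=-\log(-\log(1-u)).$$

Since $\Gamma(0+)=\infty$, the equation $\Gamma(\alpha)=\beta^{-1}\int_0^\beta\Gamma(u)\,du$ has a solution $\beta<1-\exp(-h_0)$ for every small $\alpha$. This is a common level, so (b) holds. Clearly (b) implies (a).

Now assume (a), with common level $\beta$, and put $\ell=-\log(1-\alpha)$. Translating blocks affects neither (a) nor (c). We may therefore assume that blocks whose laws are translates have the same law. Call $(i,j)$ *admissible* if there are blocks $i'$ and $j'$, with the laws of $i$ and $j$ respectively, such that $i,j,i',j'$ are distinct. Fix an admissible pair.

*Step 1: equal risks remain equal under a shift.* Suppose that

$$H_i(y)+H_j(z)=H_i(y')+H_j(z')=s<\ell/2.$$

Put $A(t)=\exp(-H_i(y+t\mathbf e)-H_j(z+t\mathbf e))$, and define $B$ in the same way from $(y',z')$.

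At least one block lies outside $\{i,j,i',j'\}$. Choose thresholds for all the remaining blocks, and let $G$ be the distribution function of their largest violation. By shifting these thresholds along $\mathbf e$, arrange that $G(0)=\exp(2s-\ell)$ and $G(t)<G(0)$ for $t<0$.

Assign either $(y,z)$ or $(y',z')$ to each of the pairs $(i,j)$ and $(i',j')$. The resulting losses have distribution functions $A^2G$, $ABG$ and $B^2G$. Each equals $1-\alpha$ at $0$ and is smaller to the left of $0$. All three thus have $\mathrm{VaR}_\alpha=0$, and hence $\mathrm{CVaR}_\beta=0$. Since $\beta>\alpha$, Lemma 4 gives

$$H_i(y+t\mathbf e)+H_j(z+t\mathbf e)=H_i(y'+t\mathbf e)+H_j(z'+t\mathbf e)\qquad(t\ge0). \tag{15}$$

*Step 2: the shift acts linearly.* Fix $t\ge0$. By (A2), each $H_i$ takes every positive value. Apply (15) with $z=z'$ and $H_j(z)$ sufficiently small. It shows that

$$H_i(y+t\mathbf e)=T_i(H_i(y))\qquad\text{when }0<H_i(y)<\ell/2,$$

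for a function $T_i$ with $0\le T_i(a)\le a$. Define $T_j$ in the same way. Applying (15) again gives

$$T_i(a+\eta)-T_i(a)=T_j(b+\eta)-T_j(b)$$

for positive $a,b,\eta$ with $a+b+\eta<\ell/2$.

Since $b$ can be arbitrarily small, the left-hand side does not depend on $a\in(0,\ell/2-\eta)$. Thus $T_i$ is a bounded function that preserves midpoints, so it is affine. The bound $0\le T_i(a)\le a$ forces $T_i(a)=\gamma(t)a$ for some $\gamma(t)\ge0$. The same argument applies to $T_j$, and the last display shows that the two slopes agree.

*Step 3: identification of the slope.* For a fixed $y$ with $0<H_i(y)<\ell/2$, we have $\gamma(t)=H_i(y+t\mathbf e)/H_i(y)$. So $\gamma$ is continuous and nonincreasing, with $\gamma(0)=1$ and $\gamma(\infty)=0$.

Composing shifts gives $\gamma(t+t')=\gamma(t)\gamma(t')$ when $\gamma(t)>0$. When $\gamma(t)=0$, both sides vanish. Hence $\gamma(t)=\exp(-t/\sigma)$ for some $\sigma>0$. This proves (14) for blocks $i$ and $j$ with any $h_0<\ell/2$, the case $H_i(y)=0$ being trivial.

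If all blocks have the same law, any two distinct blocks form an admissible pair. Otherwise, any two blocks with different laws do. In both cases every block satisfies (14) with the same $\sigma$. □

## 5. The Bisection Method with Sampled Scenarios

In practice, and in Bai et al. (2021), Algorithm 1 is run on finitely many equally likely scenarios. Let $x^N$ be its output for the empirical law of the first $N$ terms of a sequence of independent copies of $\xi$, with tolerance $\epsilon_N\to0$. Let $v_N^*$ be the global optimal value of the sampled chance-constrained problem. Call an instance *strictly feasible* if $C_\alpha(\bar x)<0$ for some $\bar x\in X$.

**Theorem 5.** In either model, suppose that $u\mapsto V_u(x)$ is continuous at $\alpha$ for every $x\in D$.

(i) If tuning is exact at $\alpha$, then on every strictly feasible instance, almost surely, all accumulation points of $\{x^N\}$ are global solutions of (P).

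(ii) Otherwise, there are a constant $\gamma>0$ and a strictly feasible instance, with $f$ linear and $X$ a parallelogram, such that almost surely

$$\liminf_N f(x^N)\ge v^*+\gamma,\qquad \limsup_N v_N^*\le v^*.$$

The continuity assumption holds, for example, when $\xi$ has connected support.

*Proof.* By (A2), $\rho(x)=\mathbb P\{L(x)>0\}$ is continuous. Halfspaces and orthants are Vapnik–Chervonenkis classes, so the empirical version of $\rho$ converges uniformly, almost surely.

By (A1), the empirical law also converges almost surely in the 1-Wasserstein distance. The loss is Lipschitz in $\xi$, uniformly over $x\in X$. By (3), the empirical CVaR therefore converges uniformly on $[\alpha,1]\times X$. We work on the event where both convergences hold. On a strictly feasible instance, all sampled CVaR problems are then feasible for large $N$.

Suppose that solutions of sampled CVaR problems converge to $x$ along a subsequence, and that their levels converge to $\beta$. We claim that $x$ solves $(\mathrm P_\beta)$. Uniform convergence gives $C_\beta(x)\le0$. If $x'$ is feasible for $(\mathrm P_\beta)$ and $0<\theta\le1$, convexity gives $C_\beta((1-\theta)x'+\theta\bar x)<0$. This point is eventually feasible for the sampled problems. Comparing objective values and letting $\theta\downarrow0$ gives $f(x)\le f(x')$.

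Each $x^N$ satisfies the sampled chance constraint. Thus every accumulation point $x$ is feasible for (P) and solves $(\mathrm P_\beta)$, where $\beta$ is a corresponding subsequential limit of the final levels $\beta_l$. In particular,

$$\liminf_N f(x^N)\ge v^{\rm tune}. \tag{16}$$

(i) Let $\beta^*$ be the common level, and suppose $\beta<\beta^*$. Along the subsequence, the final upper levels $\beta_u$ also tend to $\beta<1$. For large $N$ they were therefore tested and rejected. The rejected solutions have an accumulation point $x'$ with $C_\beta(x')\le0$ and $\rho(x')\ge\alpha$.

But $V_\alpha(x')=C_{\beta^*}(x')<0$. By continuity, $V_u(x')<0$ for some $u<\alpha$, so $\rho(x')\le u<\alpha$. This contradiction shows that $\beta\ge\beta^*$. The feasible set of $(\mathrm P_\beta)$ then contains that of (P), so $f(x)\le v^*$.

(ii) The proof of Theorem 1 uses only the instances (4), which are strictly feasible. One of them must therefore have $\gamma=v^{\rm tune}-v^*>0$, and (16) gives the first inequality.

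Let $x^*$ solve (P) on this instance. For small $\theta>0$, the point $x^*+\theta\mathbf e$ lies in $X$ and has $V_\alpha<0$. As in (i), its violation probability is less than $\alpha$, so it eventually satisfies the sampled chance constraint. Hence $\limsup_N v_N^*\le v^*+\theta$. Let $\theta\downarrow0$. □

## 6. Conclusions

Tuning the CVaR level solves every instance only when the chance constraint is itself a CVaR constraint. Under the assumptions above, this identity is very restrictive. With random coefficients of finite variance, exactness at all levels characterizes elliptical laws. With at least three independent coefficients satisfying (A3), exactness at all small levels characterizes normal laws. With replicated independent right-hand sides as in (A4), exactness at one level already forces Gumbel tails. In particular, independent standard normal variables make tuning exact at every level in the first model, while five or more of them make it exact at no level in the second.

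We have not determined whether Theorem 3 holds for two components or without smoothness. We have also left open the classification of independent right-hand sides outside (A4), and the size of the gap for laws close to the exact families.
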